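# A Short Dual Proof that Reoptimization Nearly Solves Weakly Coupled Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main guarantee of Gast, Gaujal and Yan for the *LP-update policy*. For a weakly coupled Markov decision process with $N$ identical components and horizon $T$, this policy is within $\mathcal O(T^2/\sqrt N)$ of the linear programming bound, and within $\mathcal O(T/\sqrt N)$ under an ergodicity condition. The order $1/\sqrt N$ cannot be improved. The original argument couples two populations of $N$ components. We price the resources instead, and the coupling is replaced by one inequality on the value function of a single component. The proof also corrects two terms in the explicit bounds of the original statement, which we show to be false as printed. We recover the printed bounds when the rewards have a constant sign and $N$ exceeds a threshold that does not depend on $T$.

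## 1. Introduction

Many allocation problems involve a large number of tasks that evolve independently but draw on common budgets. They are modelled by *weakly coupled* Markov decision processes (MDPs), of which restless bandits [11] are the best known case. Exact dynamic programming is out of reach when the number $N$ of components is large. If the budgets only have to hold in expectation, however, the problem becomes a linear program (LP) whose size does not depend on $N$.

The LP-update policy solves this LP from the observed state at every step, and applies a rounded version of its first control. Gast, Gaujal and Yan [5, Theorem 1] bound the gap between this policy and the LP. The hard part of their analysis is to show that the value of the LP is Lipschitz in the initial state, with a constant that grows at most linearly with the horizon and stays bounded under an ergodicity condition.

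**Contributions.**

1. We prove this guarantee by a shorter route. By duality, the value of the LP is a minimum of affine functions. Their slopes are the value functions $v_k$ of *one* component that pays for the resources it uses. Since prices are nonnegative and the passive action $0$ is free, an action $a$ that is optimal in state $j$ satisfies
$$v_k(j)-v_k(i)\le r_j^a-r_i^0+(P^a_j-P^0_i)\cdot v_{k-1}.$$
The prices no longer appear, and the Lipschitz estimate follows in both the general and the ergodic case.

2. We correct the explicit bounds. The largest absolute reward has to be replaced by the range of the rewards, and rounding has to be charged for its effect on future states. Counterexamples show that neither change can be omitted. The hypotheses and the rates are those of [5]. One counterexample also shows that the order $T^2/\sqrt N$ is attained.

**Outline.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 defines the policy and proves the theorem, and Section 5 concludes. Appendix A contains the only lemma and the lower bound. Appendix B contains the counterexamples, on which the proof does not depend.

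## 2. Related work

A first line of work concerns Lagrangian decomposition. Pricing the budgets in order to separate the components goes back to Whittle [11]. It was developed for weakly coupled MDPs by Hawkins [7] and by Adelman and Mersereau [1], and is used with time-dependent prices by Brown and Smith [3]. The dual formula (10) below is standard in this literature. Bounding the span of a value function through an ergodic coefficient is a classical argument for unconstrained MDPs; see Puterman [10, Section 6.6]. Our lemma combines these two known tools.

A second line of work concerns reoptimization, and [5] is the closest paper to ours. From it we keep the telescoping sum, the second moment estimate, the coefficient $\gamma$, and the idea of comparing an arbitrary action with the passive one. Our example for the lower bound is a variant of theirs. What we replace is the proof of the Lipschitz estimate [5, Lemmas 2 and 3]. That proof lifts distributions to vectors of $N$ labelled components, couples the product kernels of two neighbouring vectors, chains neighbours across a lattice, and ends with a density and continuity argument. None of these steps is needed here. Brown and Zhang [4] obtained $\mathcal O(1/\sqrt N)$ guarantees for reoptimization independently, in the more general setting of heterogeneous components. As reported in [5] and [9], their dependence on $T$ is cubic in general and linear under further conditions.

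A third line of work treats the average reward criterion. Gast and Narasimha [6] and Narasimha and Gast [9] analyse the LP-update policy with Lipschitz estimates of the same type as that of [5]. The paper [6] also bounds the span of a multiplier of the stationary LP, which is close in spirit to our lemma. The effect of rounding on the next state is accounted for in [6] and by Hong et al. [8].

## 3. Model Description

### 3.1 Weakly coupled MDPs

There are $N$ identical components, with states $\mathcal S=\{1,\dots,d\}$ and actions $\mathcal A=\{0,\dots,A\}$. A component that takes action $a$ in state $s$ earns $r_s^a\in\mathbb R$ and consumes a vector $D(s,a)\in\mathbb R_+^J$ of resources. Its next state has law $P^a_s$, the row $s$ of a stochastic matrix $P^a$. Given the states and actions, the components move independently. At each step the total consumption must be at most $N\mathbf b$, where $\mathbf b>0$. The *passive* action is free: $D(s,0)=0$.

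### 3.2 Population representation

Let $X_s(t)$ be the fraction of components in state $s$ at time $t$, and $Y_{s,a}(t)$ the fraction that are in state $s$ and take action $a$. For a probability vector $\mathbf x$ on $\mathcal S$, put
$$\mathcal Y(\mathbf x)=\Big\{\mathbf y\ge0:\ \sum_a y_{s,a}=x_s\ \ \forall s,\quad \sum_{s,a}y_{s,a}D(s,a)\le\mathbf b\Big\},\qquad \phi(\mathbf y)=\sum_{s,a}y_{s,a}P^a_s .$$
The control $\mathbf Y(t)$ is admissible if it lies in $\mathcal Y(\mathbf X(t))$ and its entries are multiples of $1/N$. Conditionally on the history up to $\mathbf Y(t)$, the mean of $\mathbf X(t+1)$ is $\phi(\mathbf Y(t))$.

### Notation

We write $\operatorname{sp}(f)=\max f-\min f$ and $\|\cdot\|_{\rm TV}=\frac12\|\cdot\|_1$. For probability vectors $p$ and $q$, the positive and negative parts of $p-q$ both have mass $\|p-q\|_{\rm TV}=1-\sum_k\min(p_k,q_k)$. Hence
$$f\cdot(p-q)\le\operatorname{sp}(f)\,\|p-q\|_{\rm TV}.\tag{1}$$
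We set $r_{\max}=\max_{s,a}|r_s^a|$ and
$$\rho=\operatorname{sp}(\mathbf r),\qquad \gamma=\min_{i\ne j,\ a}\ \sum_k\min(P^0_{ik},P^a_{jk}),\qquad \ell_t=\sum_{k=0}^{t-1}(1-\gamma)^k,$$
with $\gamma=1$ if $d=1$. Note that $\ell_t\le t$, and that $\ell_t\le1/\gamma$ when $\gamma>0$.

## 4. The LP-update Policy and its Performance

### 4.1 The relaxed problem

The relaxed problem is the linear program
$$V_{\rm rel}(\mathbf x,T)=\max\Big\{\sum_{t=0}^{T-1}\mathbf r\cdot\mathbf y(t):\ \ \mathbf y(0)\in\mathcal Y(\mathbf x),\ \ \mathbf y(t)\in\mathcal Y\big(\phi(\mathbf y(t-1))\big)\text{ for }1\le t<T\Big\},\tag{2}$$
with $V_{\rm rel}(\cdot,0)=0$. It is feasible, since all the mass may stay passive. Under any admissible policy started at $\mathbf x$, the means $\mathbb E[\mathbf Y(t)]$ satisfy its constraints. So no policy earns more than $V_{\rm rel}(\mathbf x,T)$ per component in expectation.

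### 4.2 The policy

At time $t$, the LP-update policy [5, Algorithm 1] solves (2) with parameters $(\mathbf X(t),T-t)$. It takes the first control $\mathbf y$ of an optimal solution, chosen arbitrarily, and applies
$$Y_{s,a}(t)=\frac{\lfloor Ny_{s,a}\rfloor}{N}\quad(a\neq0),\qquad Y_{s,0}(t)=X_s(t)-\sum_{a\ne0}Y_{s,a}(t).\tag{3}$$
This control is admissible because mass is only moved to the passive action. For $\mathbf X(0)=\mathbf x$, the gap of the policy is
$$G=V_{\rm rel}(\mathbf x,T)-\mathbb E\sum_{t=0}^{T-1}\mathbf r\cdot\mathbf Y(t)\ \ge\ 0 .$$

### 4.3 Performance guarantee

**Theorem 1.** *Let $\varepsilon_N=\sqrt{(d-1)/N}+2dA/N$.*

*(i) For every model, every initial state, and all $N$ and $T$,*
$$G\le\frac{\rho\,T^2}{4}\,\varepsilon_N+\frac{\rho\,dAT}{N}.$$

*(ii) If moreover $\gamma>0$, then*
$$G\le\frac{\rho\,T}{2\gamma}\,\varepsilon_N+\frac{\rho\,dAT}{N}.$$

*(iii) There are a model and an initial state for which $G\ge (T-1)/\sqrt{3N}$ for all $N$ and $T$.*

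*Proof.* Item (iii) is proved in Appendix A.2. For (i) and (ii) we use Lemma 1 of Appendix A.1, which says that $V_{\rm rel}(\cdot,h)$ is $\rho\ell_h$-Lipschitz for $\|\cdot\|_{\rm TV}$.

Fix $t<T$ and let $h=T-t-1$. Write $\mathbf X,\mathbf Y,\mathbf X'$ for $\mathbf X(t),\mathbf Y(t),\mathbf X(t+1)$, and let $\mathbf y$ be the control before rounding. The remainder of the LP solution that begins with $\mathbf y$ is feasible from $\phi(\mathbf y)$, so $V_{\rm rel}(\mathbf X,h+1)\le\mathbf r\cdot\mathbf y+V_{\rm rel}(\phi(\mathbf y),h)$. By (1) and Lemma 1,
$$V_{\rm rel}(\mathbf X,h+1)-\mathbf r\cdot\mathbf Y-V_{\rm rel}(\mathbf X',h)\ \le\ \rho\,\|\mathbf y-\mathbf Y\|_{\rm TV}+\rho\,\ell_h\,\|\phi(\mathbf y)-\mathbf X'\|_{\rm TV}.\tag{4}$$

The rounding (3) lowers at most $dA$ coordinates, each by less than $1/N$. Since $\phi$ is a Markov kernel,
$$\|\phi(\mathbf y)-\phi(\mathbf Y)\|_{\rm TV}\le\|\mathbf y-\mathbf Y\|_{\rm TV}\le dA/N.\tag{5}$$

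Given $\mathbf Y$, the vector $\mathbf X'$ has mean $\phi(\mathbf Y)$ and is the average of $N$ independent random basis vectors of $\mathbb R^d$. The coordinate variances of a basis vector with law $p$ sum to $1-\sum_kp_k^2\le1-1/d$. By Cauchy–Schwarz,
$$\mathbb E\|\phi(\mathbf Y)-\mathbf X'\|_{\rm TV}\le\tfrac12\sqrt{d\ \mathbb E\|\phi(\mathbf Y)-\mathbf X'\|_2^2}\le\tfrac12\sqrt{(d-1)/N}.\tag{6}$$

By (5) and (6), the right side of (4) has mean at most $\rho\,dA/N+\rho\,\ell_h\varepsilon_N/2$. When we sum over $t$, the means of the left side telescope to $G$. Therefore
$$G\le\frac{\rho\,\varepsilon_N}{2}\sum_{h=0}^{T-1}\ell_h+\frac{\rho\,dAT}{N}.$$
The sum is at most $T^2/2$, and at most $T/\gamma$ when $\gamma>0$. ∎

### 4.4 Relation to the original statement

Since $\varepsilon_N\le(\sqrt d+2dA)/\sqrt N$, Theorem 1 gives the rates $\mathcal O(T^2/\sqrt N)$ and $\mathcal O(T/\sqrt N)$ for all $N$, under the hypotheses of [5]. The upper bounds printed in [5, Theorem 1] are
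$$G\le\frac{r_{\max}T^2}{4}\sqrt{\frac dN}+\frac{r_{\max}\,d|\mathcal A|T}{N},\tag{7}$$
$$G\le\frac{r_{\max}T}{2\gamma}\sqrt{\frac dN}+\frac{r_{\max}\,d|\mathcal A|T}{N}\qquad(\gamma>0).\tag{8}$$

**Corollary 1.** *If the rewards have a constant sign and $N\ge16d^3A^2$, then (7) and (8) hold for all $T$. For rewards of arbitrary sign and the same $N$, they hold with $\rho\le2r_{\max}$ in place of $r_{\max}$.*

*Proof.* For such $N$ we have $2dA/\sqrt N\le1/(2\sqrt d)\le\sqrt d-\sqrt{d-1}$, so $\varepsilon_N\le\sqrt{d/N}$. Rewards of constant sign satisfy $\rho\le r_{\max}$. ∎

Appendix B shows that (7) and (8) both become false if either hypothesis of the corollary is dropped. The two discrepancies can be traced to the proof in [5]. It uses half of the Lipschitz constant supplied by its Lemma 2, and it applies the variance estimate around $\phi(\mathbf y)$ although the mean of $\mathbf X'$ is $\phi(\mathbf Y)$. Theorem 1 is at least as strong as the bound that proof gives once these two steps are repaired.

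## 5. Conclusion and Discussion

The general guarantee for the LP-update policy follows from LP duality, a span bound for one component, and a variance computation. We end with two remarks.

1. The proof uses the resource constraints only through $D\ge0$ and $D(\cdot,0)=0$. This is why the bounds depend neither on the budgets nor on their number. Equality constraints would allow negative prices, and the argument would then need a bound on them.
2. The faster rates that [5] gives for non-degenerate problems rest on the local structure of the LP. They are separate results, which we have not treated.

## Appendix A. Proof of the Technical Results

### A.1 The Lipschitz constant of the relaxed value

We use LP duality in the following form [2, Section 4.10]. If $F$ is a polytope and some $z\in F$ satisfies $Bz\le\beta$, then
$$\max\{c\cdot z:\ z\in F,\ Bz\le\beta\}=\min_{\lambda\ge0}\ \max_{z\in F}\ \{c\cdot z+\lambda\cdot(\beta-Bz)\},$$
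and the minimum is attained.

**Lemma 1.** *For all probability vectors $\mathbf x,\mathbf x'$ and all $t\ge0$,*
$$V_{\rm rel}(\mathbf x,t)-V_{\rm rel}(\mathbf x',t)\le\rho\,\ell_t\,\|\mathbf x-\mathbf x'\|_{\rm TV}.$$

*Proof.* Put prices $\lambda_k\in\mathbb R_+^J$ on the resources when $k$ steps remain. Without its budget constraints, (2) ranges over the state-action laws of a single unconstrained component with initial law $\mathbf x$. The best reward of this component, net of the prices, is $v_t\cdot\mathbf x$, where $v_0=0$ and
$$v_k(s)=\max_a\big\{r_s^a-\lambda_k\cdot D(s,a)+P_s^a\cdot v_{k-1}\big\}.\tag{9}$$
The vectors $v_k$ depend on the prices but not on $\mathbf x$. By duality,
$$V_{\rm rel}(\mathbf x,t)=\min_{\lambda_1,\dots,\lambda_t\ge0}\Big\{v_t\cdot\mathbf x+\sum_{k=1}^t\lambda_k\cdot\mathbf b\Big\}.\tag{10}$$
Choose prices that attain the minimum for $\mathbf x'$. Then $V_{\rm rel}(\mathbf x,t)-V_{\rm rel}(\mathbf x',t)\le v_t\cdot(\mathbf x-\mathbf x')$. By (1), it remains to show that $\operatorname{sp}(v_t)\le\rho\,\ell_t$.

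Let $i\ne j$, and let $a$ attain the maximum in (9) for state $j$. The price paid for $a$ is nonnegative, and action $0$ is available in state $i$ at no cost. Hence
$$v_k(j)-v_k(i)\ \le\ r_j^a-r_i^0+(P_j^a-P_i^0)\cdot v_{k-1}\ \le\ \rho+(1-\gamma)\operatorname{sp}(v_{k-1}),$$
by (1) and the definition of $\gamma$. So $\operatorname{sp}(v_k)\le\rho+(1-\gamma)\operatorname{sp}(v_{k-1})$, which gives $\operatorname{sp}(v_t)\le\rho\,\ell_t$. ∎

### A.2 Proof of the lower bound

Take two states and two actions, with all transition probabilities equal to $1/2$. Action $1$ earns $1$ and action $0$ earns $-1$. There is one budget for each state, which limits the mass that takes action $1$ in that state to $1/2$. Start from $\mathbf x=(1,0)$.

The largest immediate reward at a distribution $\mathbf x'$ is $1-|2x'_1-1|$. Hence $V_{\rm rel}(\mathbf x,T)=T-1$. For $t\ge1$, the variable $N(2X_1(t)-1)$ is distributed as a sum $W$ of $N$ independent uniform signs. Thus
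$$G\ge(T-1)\,\mathbb E|W|/N.\tag{11}$$
We have $\mathbb EW^2=N$ and $\mathbb EW^4\le3N^2$. Hölder's inequality $(\mathbb EW^2)^3\le(\mathbb E|W|)^2\,\mathbb EW^4$ then gives $\mathbb E|W|\ge\sqrt{N/3}$, which proves (iii). ∎

## Appendix B. Counterexamples to the Printed Bounds

The conclusions below hold however ties between optimal LP solutions are broken.

### B.1 With rewards of both signs, (8) fails for large $N$

The model of Appendix A.2 has $d=2$ and $r_{\max}=\gamma=1$. Take $T=10$. By (11) and the central limit theorem, $\liminf_N\sqrt N\,G\ge9\sqrt{2/\pi}>7.18$. The bound (8) would give $\limsup_N\sqrt N\,G\le10/\sqrt2<7.08$.

### B.2 With rewards of both signs, (7) fails for large $N$

Take $d=100$ states: $98$ stations, a reserve $R$ and a failed state $F$. There are two actions.

| State | Action | Reward | Next state |
|---|---|---|---|
| station or $R$ | 1 | $1$ | uniform station |
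| $R$ | 0 | $0.9$ | $R$ |
| station | 0 | $-1$ | $F$ |
| $F$ | 0 or 1 | $-1$ | $F$ |

The mass that takes action $1$ is limited to $0.01$ in each station, and to $0.98$ in total outside $F$. All components start in $R$, and $N$ is a multiple of $100$.

Let $z(\mathbf x)=x_F+\sum_j(x_j-0.01)^+$, where $j$ ranges over the stations. Under any control, a mass of at least $z(\mathbf x)$ earns $-1$ and is in $F$ at the next step. So $z$ never decreases, and the immediate reward is at most $0.998-1.9\,z(\mathbf x)$.

Suppose that $z(\mathbf x)\le0.02$. This reward is then attained exactly by the controls that activate $\min(x_j,0.01)$ in each station and complete the total to $0.98$ from $R$. The reserve suffices because $x_R+\sum_j\min(x_j,0.01)=1-z(\mathbf x)$. These controls satisfy $z(\phi(\mathbf y))=z(\mathbf x)$. It follows that $V_{\rm rel}(\mathbf x,t)=t\,(0.998-1.9\,z(\mathbf x))$ and that every optimal solution begins with such a control. Rounding leaves it unchanged outside $F$.

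Consequently, as long as $z(\mathbf X(t))\le0.02$, the policy sends $0.98N$ components to independent uniform stations. If $M_j$ of them reach station $j$, then $z$ increases by $O=\sum_j(M_j/N-0.01)^+$. Hence $z(\mathbf X(t))$ stochastically dominates $\min(0.02,\,O_1+\dots+O_t)$, where the $O_k$ are independent copies of $O$.

By the central limit theorem, $\sqrt N\,O$ converges in law to a variable of mean $\sqrt{0.98\cdot97/(2\pi)}>3.8$. Since $G\ge1.9\sum_{t<T}\mathbb E\,z(\mathbf X(t))$, Fatou's lemma gives
$$\liminf_N\sqrt N\,G\ge3.6\,T(T-1).$$
For every $T\ge4$ this exceeds the value $2.5\,T^2$ allowed by (7). The model does not depend on $T$, so it also shows that the factor $T^2$ in Theorem 1(i) is of the right order.

### B.3 With rewards in $[0,1]$, (7) and (8) fail without a condition on $N$

Fix integers $m\ge1$ and $T\ge2$, and let $N=mT$ and $A=2m+1$. There are two states, working ($1$) and failed ($2$), and all components start in state $1$. Each action $a\in\{1,\dots,2m\}$ uses one unit of its own resource, with budget $b_a=1/(2N)$. Action $2m+1$ uses no resource.

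In state $1$, the actions $1,\dots,2m$ earn $1$ and action $2m+1$ earns $1/2$. All other rewards are $0$. A working component that is not passive keeps working. Any other component is working at the next step with probability $T^{-2}$. Thus $\gamma=T^{-2}$ and $r_{\max}=1$.

Every $\mathbf y\in\mathcal Y(\mathbf x)$ satisfies
$$\mathbf r\cdot\mathbf y\le\tfrac12\big(x_1+\tfrac1T\big),\qquad\phi(\mathbf y)_1\le x_1+\gamma(1-x_1).$$
Suppose that $x_1\ge1/T$. The first inequality is then an equality exactly when the working mass fills all $2m$ budgets and its remainder takes action $2m+1$. The second is an equality for this control too. Both right sides increase with $x_1$, so repeating this control maximizes all the terms of (2) at once. Hence every optimal solution begins with it, and $V_{\rm rel}((1,0),T)=(T+1)/2$.

Rounding turns the $2m$ allocations of size $1/(2N)$ into $m$ passive components. By induction, $X_1(t)\ge1-t/T\ge1/T$ for all $t<T$, so this happens at every step. The policy therefore earns $(X_1(t)-1/T)/2$ at time $t$, and $\mathbb EX_1(t)\le1-t/T+\gamma t$. Its total expected reward is at most $(T-1)/4+\gamma T(T-1)/4\le T/4$, which gives
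$$G\ge(T+2)/4 .$$

For $T=16$ we get $G\ge4.5$ for every $m$, whereas the right sides of (7) and (8) both tend to $4$ as $m\to\infty$.

Finally, take $m=8T$. The right side of (7) is then $T/8+4+1/(2T)$, which is smaller than $G$ for $T\ge29$. Here $N=(A-1)^2/32$, so the threshold in Corollary 1 must grow at least quadratically with $A$.
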